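# The Oracle Property of Distributed Sparse Expectile Regression After One Upload, and the Communication Price of Asymmetry

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Pan and Liu proved an oracle property for distributed SCAD and adaptive LASSO expectile regression when the dimension and the number of machines are fixed. We obtain this property for growing dimension $p$, growing sparsity $q$ and an arbitrary number of machines, with heteroscedastic errors having two moments. Each machine sends one message and receives none. The limiting variance is that of the oracle estimator computed from all $N$ observations. We also determine how long the message must be. For a known design and bounded error densities, in a regime with many covariates and many machines, the weakest signal that can be selected from $B$-bit messages at expectile level $\tau$ has order
$$\sqrt{\frac{\log p}{N}\Big(1+(2\tau-1)^2\,\frac{pq\log p}{B}\Big)}.$$
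A second lower bound allows peaked error densities and holds for every $p\ge 2q$. With many machines, it is tight up to logarithms.

**INDEX TERMS** Expectile regression, oracle property, SCAD, adaptive LASSO, one-shot distributed learning, communication lower bound.

## I. INTRODUCTION

Large regression datasets are commonly spread over many machines, and their covariates often affect the spread of the response as well as its center. Expectile regression [1] describes such effects through an asymmetric squared loss. Suppose that $m$ machines hold $n$ observations each, and that at most $q$ of the $p$ coefficients are nonzero. The natural benchmark is an oracle that sees all $N=mn$ observations and knows the support. We ask how much communication is needed to match it.

One-shot methods use a single message from each machine. Averaging debiased LASSO estimators matches pooled accuracy when $m\lesssim n/q^2$, up to logarithms [2], [3]. Bootstrap refitting [4] and recent voting schemes [5] also restrict $m$ in order to reach the pooled rate. Multi-resolution messages [6] allow any $m$, at a rate that deteriorates with the dimension. Iterative methods based on a gradient-enhanced loss (GEL) [7]–[9] relax the restriction by using more rounds. For example, the distributed oracle property for rank regression in [10] takes $O(\log N+\log\log p)$ rounds. In the other direction, the lower bound of [11] for sparse least squares is of order at most $p$ bits per machine.

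Penalized expectile regression on a single machine has a well-developed high-dimensional theory [12], [13]. For distributed data, Pan and Liu [14] combined the GEL with the SCAD [15] and adaptive LASSO [16] penalties and proved oracle properties. Their argument keeps $p$ and $m$ fixed. It uses a common initial estimator, whose error adds a term proportional to $m-1$ to the limiting variance. The extension to $L^k$-quantiles by Atanane *et al.* [17] also fixes $p$ and $m$. Guo and Li [18] allow high dimensions and nonidentical machines. Their selection theorem uses repeated communication and assumes sub-Gaussian scores, $q=o(\log\log N)$, and signals above the single-machine level $\sqrt{\log p/n}$.

This paper makes two contributions. First, we construct a convex surrogate loss from one upload, consisting of a vanishing fraction of each local sample and one vector. Its penalized minimizers have the oracle property, with the pooled variance, for every $m$ (Theorems 1–3).

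Second, we prove lower bounds for all one-upload protocols (Theorem 4 and Corollary 1). They hold even though the covariate distribution is completely known. In the regime of Corollary 1, least squares needs only $O(p\log(Np))$ bits per machine, and an expectile needs in addition order $(2\tau-1)^2pq\log p$ bits. To our knowledge, neither the oracle result nor this cost of asymmetry has been established before.

Several ingredients are borrowed.

- The surrogate applies the GEL correction [7]–[9], or control variate [19], inside each machine, together with cross-fitting [20].
- Uploaded subsamples appear in the interactive method of [21], and debiasing with a known covariance appears in [22].
- Our analysis of the local linear approximation [23] follows the multistage argument of [24].
- The lower bounds draw on the hidden sparse vectors of [22], [25] and the densities oscillating in a hidden direction of [26]. They also use the direct-sum method of [27] and hypercontractivity as in [28]. Related lower bounds for detecting correlations are given in [29].

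Section II defines the estimators, Section III states the results, and Section IV gives the algorithm. Section V discusses limitations. All proofs are in the Appendix.

## II. ONE-UPLOAD ESTIMATION IN PENALIZED EXPECTILE REGRESSION

Machine $j$ holds $\{x_{ji},y_{ji}\}_{i=1}^n$. All $N$ observations are independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, where
$$y=x^{\rm T}\beta_0+\epsilon,\qquad {\rm E}[\varphi(\epsilon)\mid x]=0. \tag{2.1}$$
Here $\varphi$ is the derivative of $\rho_\tau(z)=|\tau-I(z\le0)|z^2$, that is,
$$\varphi(z)=z+\theta|z|,\qquad \theta=2\tau-1 .$$
Let $S$ be the support of $\beta_0$, let $\Sigma={\rm E}xx^{\rm T}$, and let $Q_N(\beta)$ be the average of $\rho_\tau(y-x^{\rm T}\beta)$ over all observations.

Put $\vartheta=1$ if $\Sigma$ is unknown and $\vartheta=|\theta|$ if it is known. Define the working loss
$$\rho^\circ(\beta;x,y)=\rho_\tau(y-x^{\rm T}\beta)+\frac{1-\vartheta}{2}\big\{\beta^{\rm T}\Sigma\beta-(x^{\rm T}\beta)^2\big\}. \tag{2.2}$$
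It has the same expectation as the expectile loss. It is convex because the slopes of $\varphi$ are at least $1-\vartheta$.

Let $n$ and $k$ be even, with $2\le k\le n$. Each machine splits its sample into halves $h=1,2$. Let $Q_{jh}$ be the average expectile loss on half $h$, and let $Q^\circ_{jh}$ be the average of $\rho^\circ$ over the first $k/2$ observations of that half. Let $\bar\beta_{jh}$ be the pilot estimator of Section IV, computed from the *other* half. The machine uploads the $k$ selected observations and the vector
$$G_j=\frac12\sum_{h=1}^2\big\{\nabla Q_{jh}(\bar\beta_{jh})-\nabla Q^\circ_{jh}(\bar\beta_{jh})\big\}. \tag{2.3}$$
The center forms
$$\widetilde Q(\beta)=\frac1{2m}\sum_{j,h}Q^\circ_{jh}(\beta)+\Big\langle\frac1m\sum_jG_j,\ \beta\Big\rangle. \tag{2.4}$$
At every $\beta$, the gradient of $\widetilde Q$ is exactly unbiased for the population gradient, however biased the pilots are. For this reason no upper bound on $m$ is needed.

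Let $p_\lambda$ be the SCAD penalty with parameter $a>2$. It is defined by $p_\lambda(0)=0$ and $p'_\lambda(z)=\min\{\lambda,(a\lambda-z)_+/(a-1)\}$ for $z\ge0$. Starting from $\beta^{(0)}=0$, the center computes
$$\beta^{(t+1)}\in\arg\min_\beta\Big\{\widetilde Q(\beta)+\sum_lp'_\lambda(|\beta^{(t)}_l|)\,|\beta_l|\Big\}. \tag{2.5}$$
The estimator $\widehat\beta^{(SCAD)}$ is the iterate with index $\lfloor\log_4q\rfloor+2$.

For an initial estimator $\check\beta$ and a fixed $r>0$, the adaptive LASSO estimator is
$$\widehat\beta^{(AL)}\in\arg\min_\beta\Big\{\widetilde Q(\beta)+\lambda\sum_l|\check\beta_l|^{-r}|\beta_l|\Big\}. \tag{2.6}$$
An infinite weight forces a zero coefficient. If a minimum is not attained, the output is set to zero.

## III. ASYMPTOTIC PROPERTIES

Limits are taken as $n\to\infty$. The constants $K\ge1$ and $\tau_0\in(0,1/2)$ are fixed. The law of $(x,y)$, the level $\tau\in[\tau_0,1-\tau_0]$ and the integers $m,p,q,k$ may all depend on $n$. The letters $c,C$ denote positive constants depending only on $K$ and $\tau_0$.

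Indices 1 and 2 refer to $S$ and its complement, and $x^1=x_S$. With $\varphi'(0)=1-\theta$, define
$$H={\rm E}[\varphi'(\epsilon)xx^{\rm T}],\qquad \Omega={\rm E}[\varphi(\epsilon)^2xx^{\rm T}],\qquad A=\begin{pmatrix}H_{11}^{-1}&0\\-H_{21}H_{11}^{-1}&I\end{pmatrix},$$
$$\nu=\max\{\|x\|_\infty,\|Ax\|_\infty\},\qquad \omega(R)=\sup_{\|u\|_2=\|v\|_2=1}{\rm E}\big[|u^{\rm T}x|\,|v^{\rm T}x|\,I(|\epsilon|\le R|v^{\rm T}x|)\big].$$
We use three conditions.

**(C1)** Model (2.1) holds, with $1\le|S|\le q$, $\|\beta_0\|_2\le n$ and $\min_{l\in S}|\beta_{0l}|\ge b$.

**(C2)** Every unit vector $u$ satisfies ${\rm E}(u^{\rm T}x)^2\ge1/K$, ${\rm E}(u^{\rm T}x)^4\le K$ and ${\rm E}[\epsilon^2(u^{\rm T}x)^2]\le K$. The number $\ell$ satisfies
$$\ell\ge\{({\rm E}\nu^4)^{1/2}+{\rm E}(\epsilon^2\nu^2)\}\log(2p).$$

**(C3)** Put
$$s_N^2=\frac1N\Big(1+\frac{\vartheta^2q\ell}{k}\Big).$$
Then $q\ell=o(n)$, $\vartheta^2q(q+\ell)=o(mk)$, and $\sqrt q\,\omega(C_1\sqrt q\,s_N)\to0$ for every fixed $C_1$.

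*Remark 1:* The number $\ell$ is a logarithmic factor. Suppose that ${\rm E}(\epsilon^2\mid x)$ or ${\rm E}\epsilon^4$ is bounded. Then one can take $\ell\asymp\log^2(2p)$ for any sub-Gaussian design, and $\ell\asymp\log(2p)$ when $\nu$ is bounded.

If the conditional density of $\epsilon$ is at most $L$, then $\omega(R)\le CLR$. The last part of (C3) then follows from $Lqs_N\to0$. For a fixed law with ${\rm P}(\epsilon=0)=0$, it follows from dominated convergence.

### A. SCAD

Let $\widehat\beta^{\rm or}$ minimize $\widetilde Q$ over vectors supported on $S$. Let $\mu=\mu(K,\tau_0)>0$ be the curvature constant of Lemma 1.

**Theorem 1 (Consistency):** Assume (C1)–(C3), $\lambda/(\sqrt\ell\,s_N)\to\infty$ and $b\ge3a\lambda$. Then
$$\|\widehat\beta^{\rm or}-\beta_0\|_2=O_p(\sqrt q\,s_N),\qquad\|\widehat\beta^{\rm or}-\beta_0\|_\infty=O_p(\sqrt\ell\,s_N).$$
With probability tending to one, $\widehat\beta^{\rm or}$ has the signs of $\beta_0$ and is a strict local minimizer of $\widetilde Q(\beta)+\sum_lp_\lambda(|\beta_l|)$. If also $a\ge8/\mu$, then ${\rm P}(\widehat\beta^{(SCAD)}=\widehat\beta^{\rm or})\to1$.

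**Theorem 2 (Oracle Property):** In addition, assume $\vartheta^2q\ell=o(k)$. Let $\widehat\beta$ be the local minimizer in Theorem 1, or $\widehat\beta^{(SCAD)}$ when $a\ge8/\mu$.

(I) *Sparsity:* ${\rm P}({\rm sgn}\,\widehat\beta={\rm sgn}\,\beta_0)\to1$.

(II) *Asymptotic normality:* For every deterministic sequence of unit vectors $u\in\mathbb R^S$,
$$\sqrt N\,u^{\rm T}(\widehat\beta_1-\beta_{10})=\frac1{\sqrt N}\sum_{j,i}u^{\rm T}H_{11}^{-1}x^1_{ji}\,\varphi(\epsilon_{ji})+o_p(1). \tag{3.1}$$
If the squared summands are uniformly integrable and $u^{\rm T}H_{11}^{-1}\Omega_{11}H_{11}^{-1}u\to V$, the limit law is $\mathcal N(0,V)$.

*Remark 2:* For bounded conditional densities, the rate conditions of Theorem 2 hold when
$$q\ell=o(n),\qquad q^2=o(N),\qquad k\gg\vartheta^2(q\ell+q^2/m),\qquad \sqrt{\ell/N}\ll\lambda\le b/(3a).$$
Whatever $m$ is, the first two conditions permit a choice $k=o(n)$. Taking $\vartheta=1$ and $k=n$ gives $\widetilde Q=Q_N$, so (3.1) is also the expansion of the pooled oracle.

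*Remark 3:* Consider a fixed law with $\epsilon$ independent of $x$. In the notation of [14], ${\rm E}\varphi(\epsilon)^2=4c(\tau)$ and ${\rm E}\varphi'(\epsilon)=2g(\tau)$. The covariance in Theorem 2 of [14] can be written as
$$\frac{4c(\tau)+(m-1){\rm Var}\{\varphi(\bar\epsilon)-\varphi(\epsilon)\}}{4g^2(\tau)}\,\Sigma_{11}^{-1},$$
where $\bar\epsilon$ is the residual at the initial estimator.

Under the same conditions on $\lambda$, Theorem 2 gives the covariance $c(\tau)g^{-2}(\tau)\Sigma_{11}^{-1}$ for every sequence $m$, with $k\to\infty$ arbitrarily slowly. We assume a random design with four moments and no atom of $\epsilon$ at zero. The latter is needed for normality even for a single sample expectile with $\tau\ne1/2$ [30].

### B. ADAPTIVE LASSO

**Theorem 3 (Oracle Property):** Assume (C1)–(C3) and $\vartheta^2q\ell=o(k)$. Let $\|\check\beta-\beta_0\|_\infty=O_p(\eta_N)$, where $\eta_N\ge\sqrt{\ell/N}$. If
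$$\sqrt{qN}\,\lambda b^{-r}\to0\qquad\text{and}\qquad\sqrt{N/\ell}\;\lambda\eta_N^{-r}\to\infty,$$
then $\widehat\beta^{(AL)}$ satisfies (I) and (II) of Theorem 2.

*Remark 4:* Under Theorem 2, the choice $\check\beta=\widehat\beta^{(SCAD)}$ gives $\eta_N=\sqrt{\ell/N}$ without further communication. For a fixed law the conditions become $\sqrt N\lambda\to0$ and $N^{(r+1)/2}\lambda\to\infty$, as in [14].

### C. THE NECESSARY MESSAGE LENGTH

In a *$B$-bit protocol*, each machine sends one of at most $2^B$ messages. The message is an arbitrary function of that machine's data and of a shared random seed independent of the data. The center holds no data. It computes an estimate $\widehat S$ from the messages and the seed.

Let $\mathcal P(b,L,\ell)$ be the class of laws satisfying (C1) and (C2) for which $x$ is uniform on $\{-1,1\}^p$ and the conditional error density is at most $L$. In this subsection, $K$ is sufficiently large in terms of $\tau_0$.

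**Theorem 4 (Lower Bounds):** Let $\theta\ne0$, $B\ge p$ and $n\ge C$. In each of the following cases, every $B$-bit protocol has ${\rm P}(\widehat S\ne S)\ge1/3$ under some law in $\mathcal P(b,L,\ell)$.

(I) *Bounded densities:* $q\ge2$, $q\log p\log n\le n$, $p\ge n^{12}$, $L=K$, $\ell=K\log p$, and
$$b^2\le c\,\theta^2\,\frac{q\log p}{n}\min\Big\{\frac{p\log p}{mB},\frac1{n^2}\Big\}.$$

(II) *All dimensions:* $C\log^2n\le q\le n/\log n$, $p\ge2q$, $L=K\sqrt{n/q}$, $\ell=K\log^2p$, and
$$b^2\le c\,\theta^2\,\frac{q}{n\log^3n}\min\Big\{\frac p{mB},\frac q{n\log n},\frac1q\Big\}.$$

**Corollary 1 (Sharp Threshold):** Let $n,p,q$ be as in case (I). Let $m\ge n^2\log p$ and $B\ge Cp\log(Np)$, and allow any $\tau\in[\tau_0,1-\tau_0]$. Put
$$b_*^2=\frac{\log p}N\Big(1+\theta^2\frac{pq\log p}B\Big).$$
If $b/b_*\to\infty$, the SCAD procedure with rounded messages is a $B$-bit protocol that recovers $S$ with probability tending to one, uniformly over $\mathcal P(b,K,K\log p)$. If moreover $\theta^2pq\log p=o(B)$, it satisfies (3.1).

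If $b\le cb_*$ and $n\ge C$, every $B$-bit protocol fails with probability at least $1/3$ under some law in this class.

*Remark 5:* In case (II), suppose that $q\log^2p=o(n)$, $q^2\log^2p=o(m)$, $m\ge n\log n/q$ and $B\ge Cp\log(Np)$. Then (C3) holds for every $k$. The argument for Corollary 1 gives the threshold $\sqrt{(1+\theta^2pq/B)/N}$, up to powers of $\log(Np)$.

Case (II) also explains the restriction on one-shot averaging. Fix $\tau\ne1/2$, let $q\le\sqrt n$, and ignore logarithms. Over that class, selection at the level $N^{-1/2}$ forces either $B\gtrsim pq$ or $m\lesssim n/q^2$.

## IV. ONE-UPLOAD ALGORITHM

Because $m$ is unrestricted, some pilots will be poor, and we need to control their error in mean square. We therefore tune the LASSO by Lepskii's method [31]. The upper bounds $q$, $\ell$ and $K$ are treated as known.

On a half sample with average loss $Q$, put $\lambda_i=2^i\sqrt{\ell/n}$ for $i\ge0$. Let $\beta_{[i]}$ minimize $Q(\beta)+\lambda_i\|\beta\|_1$. Choose the least $i$ such that
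$$\|\beta_{[i]}-\beta_{[i']}\|_2\le4\sqrt q\,\lambda_{i'}/\mu\quad\text{for all }i'>i. \tag{4.1}$$
The pilot is the projection of this $\beta_{[i]}$ onto $\{\|\beta\|_2\le n\}$. The search is finite, since $\beta_{[i]}=0$ once $\lambda_i>\|\nabla Q(0)\|_\infty$.

**Algorithm 1** One-upload penalized expectile regression

1. Each machine computes a pilot on each half of its sample by (4.1).
2. Each machine uploads $k$ observations and the vector (2.3).
3. The center forms (2.4) and performs $\lfloor\log_4q\rfloor+2$ steps of (2.5).
4. For the adaptive LASSO, the center then solves (2.6).

Every optimization problem in the algorithm is convex and is solved on one machine.

## V. CONCLUSION AND DISCUSSION

One upload gives SCAD and adaptive LASSO expectile regression the pooled oracle property for any number of machines. In the regime of Corollary 1, the method attains the optimal order of the tradeoff between message length and signal strength, including its dependence on $\tau$.

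The study is theoretical, and the constants in the tuning rules are conservative. The method assumes identically distributed machines and discloses $k$ observations from each. When feedback is available, iterative methods may use fewer bits in total. The lower bounds use errors whose law depends on the covariates. We have not optimized the exponent 12, and the optimal message length for bounded densities and smaller $p$ remains open.

## APPENDIX
## PROOF OF THEOREMS

Six lemmas precede the proofs of the theorems. We use symmetrization, contraction and bounded differences [32]. We also use Nemirovski's inequality [33]: independent centered vectors $z_i\in\mathbb R^p$ satisfy
$${\rm E}\Big\|\sum_iz_i\Big\|_\infty^2\le C\log(2p)\sum_i{\rm E}\|z_i\|_\infty^2. \tag{A.1}$$
By (C2), the eigenvalues of $H$ lie in $[c,C]$, the operator norm of $A$ is at most $C$, and $\ell\ge c$.

Write $D_Q(\beta,\Delta)=Q(\beta+\Delta)-Q(\beta)-\langle\nabla Q(\beta),\Delta\rangle$. Call a convex function $Q$ *curved* if
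$$D_Q(\beta,\Delta)\ge\mu\|\Delta\|_2^2\quad\text{for all }\beta\text{ and all }\Delta\text{ with }\|\Delta\|_1\le8\sqrt q\|\Delta\|_2 .$$

**Lemma 1:** There is $\mu=\mu(K,\tau_0)>0$ with the following properties. Under (C2), if $q\ell\le cn'$, the average expectile loss of $n'$ observations is curved with probability at least $1-e^{-cn'}$. Under (C2) and (C3), $\widetilde Q$ is curved with probability tending to one.

*Proof:* The Paley–Zygmund inequality gives ${\rm E}\min(|u^{\rm T}x|,1)\ge c_2$ for all unit $u$, where $c_2=c_2(K)>0$. Consider the unit vectors with $\|u\|_1\le8\sqrt q$. By symmetrization, contraction and (A.1), the expected uniform deviation of the corresponding sample means is at most $C\sqrt{q\ell/n'}$.

By bounded differences, all these sample means exceed $c_2/2$ with probability at least $1-e^{-cn'}$. The sample mean of $(u^{\rm T}x)^2$ then exceeds $c_2^2/4$. The first claim follows because $\varphi'\ge2\tau_0$.

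If $\vartheta=1$, the second claim is the case $n'=mk$. If $\vartheta=|\theta|$, then $D_{\widetilde Q}(\beta,\Delta)\ge\tau_0\Delta^{\rm T}\Sigma\Delta$ deterministically. ∎

**Lemma 2:** Let $Q$ be curved. Let $\beta^*$ be supported on $S$ with $\|\nabla Q(\beta^*)\|_\infty\le\lambda/4$, and let $0\le w_l\le\lambda$. Suppose that
$$E=\{l\in S:w_l+|\nabla_lQ(\beta^*)|>0\}\cup\{l\notin S:w_l<\lambda/2\}$$
has at most $q$ elements. Then $Q(\beta)+\sum_lw_l|\beta_l|$ attains its minimum, and every minimizer is within Euclidean distance $2\lambda\sqrt{|E|}/\mu$ of $\beta^*$.

*Proof:* Suppose the objective at $\beta^*+\Delta$ is at most its value at $\beta^*$. Bounding the linear and penalty terms coordinatewise gives
$$D_Q(\beta^*,\Delta)+\frac\lambda4\|\Delta_{(S\cup E)^c}\|_1\le\frac{5\lambda}4\|\Delta_E\|_1 .$$
Hence $\|\Delta\|_1\le(5+\sqrt2)\sqrt q\|\Delta\|_2$. Curvature then gives $\mu\|\Delta\|_2^2\le2\lambda\sqrt{|E|}\|\Delta\|_2$. In particular the sublevel set is compact, so the minimum is attained. ∎

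**Lemma 3:** Under (C1)–(C3), ${\rm E}\|\bar\beta_{jh}-\beta_0\|_2^2\le Cq\ell/n$ for large $n$.

*Proof:* Let $Q$ be the loss from which the pilot is computed. Let $i^*$ be the least index with $\lambda_{i^*}\ge4\|\nabla Q(\beta_0)\|_\infty$. Since $\lambda_{i^*}\le\sqrt{\ell/n}+8\|\nabla Q(\beta_0)\|_\infty$, inequality (A.1) gives ${\rm E}\lambda_{i^*}^2\le C\ell/n$.

If $Q$ is curved, Lemma 2 gives $\|\beta_{[i]}-\beta_0\|_2\le2\sqrt q\lambda_i/\mu$ for all $i\ge i^*$. Thus $i^*$ satisfies (4.1), and the selected estimator has error at most $6\sqrt q\lambda_{i^*}/\mu$. Projection does not increase this error. The event that $Q$ is not curved contributes at most $4n^2e^{-cn}$ to the mean square. ∎

Put $\phi_\epsilon(z)=\varphi(\epsilon)-\varphi(\epsilon-z)-(1-\vartheta)z$. This function vanishes at zero and is $2\vartheta$-Lipschitz. Define
$$F(\Delta)=x\{\varphi(\epsilon)-\varphi(\epsilon-x^{\rm T}\Delta)\},\qquad F^\circ(\Delta)=x\,\phi_\epsilon(x^{\rm T}\Delta).$$
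Between $\beta_0$ and $\beta_0+\Delta$, the gradient of the expectile loss changes by $F(\Delta)$. The gradient of $\rho^\circ$ changes by $F^\circ(\Delta)+(1-\vartheta)\Sigma\Delta$. These two increments have the same expectation.

**Lemma 4:** Let $e=\nabla\widetilde Q(\beta_0)-\nabla Q_N(\beta_0)$ and $v_N=(q\ell/N)(1/n+\vartheta^2/k)$. Under (C1)–(C3), for unit $u$,
$${\rm E}(u^{\rm T}e)^2\le Cv_N,\qquad{\rm E}\|Ae\|_\infty^2\le C\ell v_N .$$
Consequently, ${\rm E}\{u^{\rm T}\nabla\widetilde Q(\beta_0)\}^2\le Cs_N^2$ and ${\rm E}\|A\nabla\widetilde Q(\beta_0)\|_\infty^2\le C\ell s_N^2$.

*Proof:* Let $\mathbb P_{jh}$ denote the average over a half sample and $\mathbb P^\circ_{jh}$ the average over its uploaded part. Let $P$ denote integration over a fresh observation. With $\Delta_{jh}=\bar\beta_{jh}-\beta_0$,
$$e=\frac1{2m}\sum_{h,j}\big\{(\mathbb P_{jh}-P)F(\Delta_{jh})-(\mathbb P^\circ_{jh}-P)F^\circ(\Delta_{jh})\big\}.$$
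Fix $h$ and condition on the other halves of all machines. The two terms then give averages of $N/2$ and $mk/2$ independent centered vectors, respectively.

By the Cauchy–Schwarz inequality,
$$P\{u^{\rm T}F(\Delta)\}^2\le C\|\Delta\|_2^2,\qquad \log(2p)\,P\|AF(\Delta)\|_\infty^2\le C\ell\|\Delta\|_2^2 .$$
The same bounds hold for $F^\circ$ with an extra factor $\vartheta^2$. Add variances for $u^{\rm T}e$, use (A.1) for $Ae$, and apply Lemma 3. The triangle inequality in $L_2$ combines the four averages.

Finally, $\nabla Q_N(\beta_0)$ satisfies the same two bounds with $1/N$ in place of $v_N$, and $v_N\le Cs_N^2$. ∎

**Lemma 5:** Assume (C1)–(C3). Let $\widehat\beta$ be supported on $S$ with $\|\nabla_S\widetilde Q(\widehat\beta)\|_2=o_p(s_N)$. Then $\widehat\Delta=\widehat\beta-\beta_0$ satisfies
$$\|\widehat\Delta\|_2=O_p(\sqrt qs_N),\qquad\|\widehat\Delta\|_\infty+\|\nabla\widetilde Q(\widehat\beta)\|_\infty=O_p(\sqrt\ell s_N).$$
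For deterministic unit vectors $u\in\mathbb R^S$,
$$u^{\rm T}\widehat\Delta_1=-u^{\rm T}H_{11}^{-1}\nabla_S\widetilde Q(\beta_0)+o_p(s_N). \tag{A.2}$$

*Proof:* When $\widetilde Q$ is curved,
$$2\mu\|\widehat\Delta\|_2\le\|\nabla_S\widetilde Q(\widehat\beta)-\nabla_S\widetilde Q(\beta_0)\|_2 .$$
The first bound follows from Lemma 4. It therefore suffices to work on the set of $\Delta$ supported on $S$ with $\|\Delta\|_2\le R=C_1\sqrt qs_N$, for fixed $C_1$. All suprema below are over this set.

Let $\mathbb P^\circ$ average over the $M=mk$ uploaded observations. Then
$$\nabla\widetilde Q(\beta_0+\Delta)=\nabla\widetilde Q(\beta_0)+H\Delta+U(\Delta)+Z(\Delta), \tag{A.3}$$
where $U(\Delta)=PF(\Delta)-H\Delta$ and $Z(\Delta)=(\mathbb P^\circ-P)F^\circ(\Delta)$. Since
$$|\varphi(\epsilon)-\varphi(\epsilon-z)-\varphi'(\epsilon)z|\le2|z|I(|\epsilon|\le|z|),$$
we have $\sup\|U\|_2\le2R\,\omega(R)=o(s_N)$.

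For a fixed vector $v$ and independent random signs $\varsigma_i$, put
$$T_v=\sup\Big|\sum_{i\le M}\varsigma_i(v^{\rm T}x_i)\phi_{\epsilon_i}(x_i^{\rm T}\Delta)\Big|,\qquad V_v^2=\sum_{i\le M}(v^{\rm T}x_i)^2\|x_i^1\|_2^2 .$$
Given the data, contraction yields ${\rm E}_\varsigma T_v\le4\vartheta RV_v$. By bounded differences, $T_v-{\rm E}_\varsigma T_v$ is sub-Gaussian with parameter $2\vartheta RV_v$.

We have ${\rm E}V_v^2\le CMq\|v\|_2^2$. When $v$ is a row of $A$, we also have $V_v^2\le\sum_i\nu_i^2\|x_i^1\|_2^2$, and this sum has mean at most $CMq\ell/\log(2p)$. Symmetrization and the sub-Gaussian maximal inequality now give, for $\|v\|_2\le C$,
$${\rm E}\sup|v^{\rm T}Z|\le C\vartheta R\sqrt{q/M}=o(s_N),\qquad{\rm E}\sup\|AZ\|_\infty\le C\vartheta R\sqrt{q\ell/M}=o(\sqrt\ell s_N).$$

Multiply (A.3) by $A$, and use $AH\Delta=\Delta$ for $\Delta$ supported on $S$. Up to a vector of Euclidean norm $o_p(s_N)$,
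$$\begin{pmatrix}\widehat\Delta_1\\-\nabla_{S^c}\widetilde Q(\widehat\beta)\end{pmatrix}=-A\nabla\widetilde Q(\beta_0)-AZ(\widehat\Delta).$$
The remaining claims follow from Lemma 4 and the bounds on $Z$. ∎

The last lemma limits what a short message can reveal about a hidden tilt of one column of a matrix. Write $\mathcal H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ and $g_I=\prod_{i\in I}g_i$.

**Lemma 6:** Let $X$ be an $n\times p_2$ sign matrix, and let $W=W(X)$ take at most $2^B$ values. Let $P_0$ be the law of $W$ when $X$ is uniform. For $t\in(0,1]$ and $g\in[-1,1]^n$, let $P_{g,l}$ be the law of $W$ when $X$ has density $\prod_i(1+tg_iX_{il})$. Let $g$ be random, let $J\ge1$ be an integer, and put
$$\Lambda=\sum_{|I|\le2J}|{\rm E}g_I|,\qquad\eta=\sum_{j>J}\binom njt^{2j}.$$
Then
$$\frac1{p_2}\sum_l{\rm E}_g\mathcal H^2(P_{g,l},P_0)\le C\{\Lambda t^2(1+B/p_2)+\eta\}.$$

*Proof:* Replace $g$ by a vector of conditionally independent signs with means $g_i$. This preserves $\Lambda$. By convexity of $\mathcal H^2$, it does not decrease the left side. We may thus assume $g\in\{-1,1\}^n$. The empty set shows that $\Lambda\ge1$.

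Fix a column $\xi=X_{\cdot l}$. Inner products and norms refer to the uniform law on $\{-1,1\}^n$. Let $f=f_W$ be the density of $\xi$ given $W$ when $X$ is uniform. Then
$$\frac{dP_{g,l}}{dP_0}(W)=\langle f,\mathcal L\rangle,\qquad\mathcal L=\sum_It^{|I|}g_I\xi_I .$$
Split $\mathcal L=\mathcal L'+\mathcal L''$ into degrees at most $J$ and above $J$. Then $\|\mathcal L''\|_2^2=\eta$, and ${\rm E}_g\mathcal L'\le\Lambda$ pointwise.

Split also $f=f_1+f_2$, where $f_2=fI(f>e^{1/t^2})$. Put $\mathcal E=\langle f,\log_+f\rangle$ and $\varpi=\langle f_2,1\rangle$, so that $\varpi\le t^2\mathcal E$. For $z_1,z_2\ge0$ we have $(\sqrt{z_1+z_2}-1)^2\le(z_1-1)^2+z_2$. Therefore
$$\big(\sqrt{\langle f,\mathcal L\rangle}-1\big)^2\le3\langle f_1,\mathcal L'-1\rangle^2+3\varpi^2+3\langle f_1,\mathcal L''\rangle^2+\langle f_2,\mathcal L'\rangle+\langle f_2,\mathcal L''\rangle. \tag{A.4}$$

The matrix $({\rm E}g_{I\triangle I'})$, indexed by $1\le|I|,|I'|\le J$, has absolute row sums at most $\Lambda$. The Bonami–Beckner inequality [32] states that $\sum_It^{2|I|}\langle f_1,\xi_I\rangle^2\le\|f_1\|_{1+t^2}^2$. Together these give
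$${\rm E}_g\langle f_1,\mathcal L'-1\rangle^2\le\Lambda\{\|f_1\|^2_{1+t^2}-(1-\varpi)^2\}.$$
Where $f_1>0$, we have $f^{t^2}\le1+2t^2\log_+f\le3$. Thus $\|f_1\|_{1+t^2}^{1+t^2}\le1+\min(2t^2\mathcal E,2)$, and so $\|f_1\|^2_{1+t^2}\le1+8t^2\mathcal E$. The last display is therefore at most $10\Lambda t^2\mathcal E$.

The other terms of (A.4) satisfy $\varpi^2\le\varpi$ and
$${\rm E}_g\langle f_2,\mathcal L'\rangle\le\Lambda\varpi,\qquad\langle f_1,\mathcal L''\rangle^2\le\langle f,\mathcal L''^2\rangle,\qquad2\langle f_2,\mathcal L''\rangle\le\varpi+\langle f,\mathcal L''^2\rangle .$$
Under $P_0$, the mean of $\langle f,\mathcal L''^2\rangle$ is $\eta$. The mean of $\mathcal E$ is at most $\mathcal I(X_{\cdot l};W)+1/e$, where $\mathcal I$ is mutual information. The columns are independent, so $\sum_l\mathcal I(X_{\cdot l};W)\le B\log2$. Averaging over $l$ proves the lemma. ∎

**Proof of Theorem 1:** When $\widetilde Q$ is curved, $\widehat\beta^{\rm or}$ exists, is unique and satisfies $\nabla_S\widetilde Q(\widehat\beta^{\rm or})=0$. Lemma 5 gives both rates. It also shows that, with probability tending to one, the signs are correct and
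$$\min_{l\in S}|\widehat\beta_l^{\rm or}|\ge2a\lambda,\qquad\|\nabla\widetilde Q(\widehat\beta^{\rm or})\|_\infty\le\lambda/4 .$$
We work on this event.

A perturbation with $0<\|\Delta\|_\infty\le\lambda$ leaves the penalty on $S$ unchanged. It raises the objective by at least $D_{\widetilde Q}(\widehat\beta^{\rm or},\Delta)+\frac34\lambda\|\Delta_{S^c}\|_1>0$. This proves strict local minimality.

Let $E_t$ be the set in Lemma 2 for $\beta^*=\widehat\beta^{\rm or}$ and $w_l=p_\lambda'(|\beta_l^{(t)}|)$. Then $E_0=S$. Every $l\in E_t$ satisfies $|\beta_l^{(t)}-\widehat\beta_l^{\rm or}|\ge a\lambda/2$. For $a\ge8/\mu$, Lemma 2 and induction give
$$|E_{t+1}|\le\frac{4\|\beta^{(t+1)}-\widehat\beta^{\rm or}\|_2^2}{a^2\lambda^2}\le\frac{16|E_t|}{a^2\mu^2}\le\frac{|E_t|}4 .$$
Thus $E_t$ is empty at $t=\lfloor\log_4q\rfloor+1$. By Lemma 2, the next iterate is $\widehat\beta^{\rm or}$. ∎

**Proof of Theorem 2:** Part (I) is contained in Theorem 1. Now $Ns_N^2\to1$ and $Nv_N\to0$. Lemma 4 gives $u^{\rm T}H_{11}^{-1}e_S=o_p(N^{-1/2})$, so (A.2) becomes (3.1). The Lindeberg theorem gives the limit law. ∎

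**Proof of Theorem 3:** The two conditions on $\lambda$ imply $\eta_N=o(b)$. With probability tending to one, $\widetilde Q$ is curved and all weights on $S$ are at most $(b/2)^{-r}$. The minimizer $\widehat\beta$ of (2.6) over vectors supported on $S$ then satisfies
$$\|\nabla_S\widetilde Q(\widehat\beta)\|_2\le\sqrt q\,\lambda(b/2)^{-r}=o(N^{-1/2}).$$
Lemmas 4 and 5 give the correct signs and (3.1) for $\widehat\beta$.

Lemma 5 also gives $\|\nabla\widetilde Q(\widehat\beta)\|_\infty=O_p(\sqrt{\ell/N})$. With probability tending to one, this is strictly smaller than $\min_{l\notin S}\lambda|\check\beta_l|^{-r}$. Hence $\widehat\beta$ satisfies the optimality conditions of the full convex problem. Strictness forces every minimizer to vanish outside $S$, and curvature gives uniqueness. ∎

**Proof of Theorem 4:** We construct laws with $\beta_0=v+\delta\mathbf e_l$, where $\mathbf e_l$ is a coordinate vector. A single machine cannot identify $v$, and the statistic that reveals $l$ depends on $v$. Constants in this proof depend only on $\tau_0$. We first choose a small $c_0$ and then a small $c_1$.

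*Step 1: The hidden vector.* Put $d=q-1$. Call the first $\lfloor p/2\rfloor$ coordinates the first group, and the remaining $p_2\ge p/2$ coordinates the second group. The vector $v$ is uniform on a set $\mathcal V$ of vectors supported in the first group. Each has $d$ nonzero entries of magnitude $\alpha$.

In case (I), take $d$ disjoint blocks, each of size at least $p/(4n)$. Let $\mathcal V$ consist of the vectors with one entry $\alpha$ in each block. Set
$$\alpha=c_0\sqrt{\frac{\log p}n},\qquad t^2=c_1\min\Big\{\frac{p\log p}{mB},\frac1{n^2}\Big\},\qquad J=1 .$$

In case (II), the Varshamov–Gilbert bound gives $\mathcal V\subset\{-\alpha,\alpha\}^d$ with $|\mathcal V|\ge e^{d/8}$ and pairwise Hamming distances at least $d/4$. Set
$$\alpha=\frac{c_0}{\sqrt n},\qquad t^2=c_1\min\Big\{\frac p{mB},\frac q{n\log n},\frac1q\Big\},\qquad J=\Big\lfloor\frac d{128\log(n+1)}\Big\rfloor .$$

In both cases put $w=x^{\rm T}v$, $\sigma=\alpha\sqrt d$ and $s=\sigma\sqrt{8\log n}$. Then $s\le3c_0\le1/32$ and $t\sigma\le\alpha$. Hoeffding's inequality gives ${\rm P}(|w|>s)\le2n^{-4}$.

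*Step 2: A perturbed density.* We construct a density $\pi$, functions $g$ and $\psi$, and a number $0<\delta\le t\sigma$. They will satisfy $|g|\le1$, $\int\pi(u)g(u,w)\,du=0$ and, for $\xi=\pm1$,
$$\int\pi(u)\{1+t\xi g(u,w)\}\,\varphi(u-w-\delta\xi)\,du=\psi(w)+\delta\xi . \tag{A.5}$$
We first treat $|w|\le s$.

*Case (I).* Let $Y$ be uniform on $\{1\le|Y|\le3\}$, and let $\pi$ be the density of $u=\varphi^{-1}(Y)$. For $|z|\le1/2$,
$$\varphi(u-z)=Y-z(1+\theta\,{\rm sgn}\,Y). \tag{A.6}$$
Put $a_2=3\,{\rm sgn}(Y)(|Y|-2)$ and $a_1={\rm sgn}\,Y-2a_2$. Both have mean zero. Moreover, ${\rm E}a_1{\rm sgn}\,Y={\rm E}a_2Y=1$ and ${\rm E}a_1Y={\rm E}a_2{\rm sgn}\,Y=0$.

Let $\bar w={\rm E}(|w|\mid|w|\le s)$. By Khintchine's inequality and the tail bound for $w$, it lies in $[\sigma/2,\sigma]$. Set
$$g(u,w)=\tfrac1{10}\{-{\rm sgn}(\theta w)\,a_1+|\theta|(\bar w-|w|)\,a_2\}.$$
By (A.6), equation (A.5) holds with
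$$\delta=t|\theta|\bar w/20,\qquad\psi(w)=-w+t|\theta|\delta\,{\rm sgn}(w)/10 .$$

*Case (II).* Let $\pi$ be uniform on $[-2s,2s]$. Put $R=\lceil2\log n\rceil$, $T=\lfloor\sqrt{d/(32R)}\rfloor\ge1$ and $h=4\alpha T$. Then $h\le\sigma$ and $h\asymp\sigma/\sqrt{\log n}$. Define
$$\gamma(z)=\sum_{|j|\le R}\gamma_jI(|z-jh|<h/2),\qquad\gamma_j=(-1)^j\binom{2R}{R+j}\Big/\binom{2R}R .$$
This function is even, is bounded by one, has integral zero, and is supported in $[-s,s]$.

Summing by parts twice gives $\sum_j|j|\gamma_j=-2\binom{2R-2}{R-1}/\binom{2R}R=-R/(2R-1)$. Hence, for $0\le\delta\le h/4$,
$$\Gamma(\delta):=-\int\gamma(z)|z\pm\delta|\,dz=h^2\Big(\frac R{2R-1}-\frac14\Big)-\delta^2\in\Big[\frac{3h^2}{16},h^2\Big].$$
By continuity, the equation $16s\delta=t|\theta|\Gamma(\delta)$ has a solution in $(0,h/4)$. It satisfies $\delta\asymp t|\theta|\sigma/\log^{3/2}n$. Set
$$g(u,w)=-\tfrac12{\rm sgn}(\theta)\,\Phi(w)\,\gamma(u-w),\qquad\Phi(w)=1-\frac{\theta w}{4s}.$$
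With $z=w+\delta\xi$, the left side of (A.5) equals
$$-z+\theta\Big(s+\frac{z^2}{4s}\Big)+\frac{t\xi|\theta|\Phi(w)\Gamma(\delta)}{8s}.$$
The last term is $2\delta\xi\Phi(w)$. Thus (A.5) holds with $\psi(w)=-w+\theta\{s+(w^2+\delta^2)/(4s)\}$.

*The range $|w|>s$.* In both cases take $g(u,w)=\chi(w)\,{\rm sgn}\,u$, which has mean zero under $\pi$. The slopes of $\varphi$ lie in $[2\tau_0,2]$. Hence the coefficient of $\xi$ on the left of (A.5) has the form $-z_1+t\chi(w)z_2$, where $0\le z_1\le2\delta$ and $z_2\ge2\tau_0\int|u|\pi(u)\,du$.

Choose $\chi(w)=(\delta+z_1)/(tz_2)$. This is at most $C\sigma$ in case (I) and at most $Ch^2/s^2$ in case (II), so it is at most one for large $n$. Let $\psi(w)$ be the remaining term, which does not depend on $\xi$.

For all $w$ we have $|\psi(w)|\le C(1+|w|)$. For $|w|,|\tilde w|\le s$,
$$|\psi(w)|\le3s,\qquad|\psi(w)-\psi(\tilde w)|\le2|w-\tilde w|+2\delta . \tag{A.7}$$

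*Step 3: The regression laws.* We next define a balancing density $f_w$.

For $|w|\le s$, put $\kappa(w)=4\{w-\psi(w)\}\in[-\frac12,\frac12]$. Let $f_w$ be the density of $\varphi^{-1}(Y)$, where $Y$ has density $1/4$ on $[-3,-1]$ and density $\{1+\kappa(w)\,{\rm sgn}(Y-2)\}/4$ on $[1,3]$. Then ${\rm E}Y=\kappa(w)/4$.

For $|w|>s$, let $z_+$ and $z_-$ be the positive and negative parts of $-2\psi(w)$. Let $f_w$ be the density of $w+\varphi^{-1}(Y)$, where $Y$ is uniform on $[-3-z_-,-1-z_-]\cup[1+z_+,3+z_+]$.

In both ranges $f_w\le1$, and identity (A.6) gives
$$\int f_w(y)\,\varphi(y-w-\delta\xi)\,dy=-\psi(w)-\delta\xi . \tag{A.8}$$

For $l$ in the second group, let ${\rm P}_{v,l}$ have uniform $x$ and conditional response density
$$\tfrac12\pi(y)\{1+tx_lg(y,w)\}+\tfrac12f_w(y).$$
By (A.5) and (A.8), model (2.1) holds exactly, with $\beta_0=v+\delta\mathbf e_l$. The smallest nonzero coefficient in absolute value is $\delta$. The hypothesis on $b$ gives $b\le\delta$ when $c$ is small.

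We check the remaining class conditions. The density is at most $L$. Since $|\epsilon|\le C(1+|w|)$, we have ${\rm E}\epsilon^4\le C$. In case (II), Remark 1 now gives (C2).

In case (I), ${\rm E}[\varphi'(\epsilon)\mid x]$ depends only on $x_S$, so $H_{21}=0$. This conditional mean is within $t$ of one when $|w|\le s$. The entries of $H_{11}-I$ are therefore at most $2/n$ in absolute value, and its absolute row sums are at most $1/2$. Hence $\nu\le2$, which gives (C2). In both cases ${\rm P}_{v,l}\in\mathcal P(b,L,\ell)$.

Let ${\rm P}_{v,0}$ be the law obtained by deleting the term $tx_lg$. It serves only as a reference measure.

*Step 4: One machine cannot identify $v$.* Reveal to a machine which mixture component produced each observation. Let $\mathcal Z$ consist of these labels, the responses and the first-group covariates. Its law is the same under ${\rm P}_{v,0}$ and every ${\rm P}_{v,l}$. Let $\mathcal Z_0$ consist of the labels and the part of $\mathcal Z$ coming from the component $f_w$. The posterior of $v$ given $\mathcal Z$ depends only on $\mathcal Z_0$.

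Let $v'$ be a conditionally independent draw from this posterior. Call $(v,v')$ *bad* if the supports intersect in case (I), or if $v=v'$ in case (II).

Suppose that $v=v^\circ+v^*$, where $v^\circ$ is fixed and $v^*$ is uniform on a set $\mathcal V^*$ of vectors of norm $\sigma_*\ge\delta$. Let $\tilde w$ be $x^{\rm T}v^\circ$ clipped to $[-s,s]$, and use the reference density
$$f^*=(1-1/n)f_{\tilde w}+(2n^2)^{-1}I_{[-n,n]} .$$
For $|w|\le s$, (A.7) gives
$$\int \frac{f_w^2}{f^*}\le\frac{1+\{\kappa(w)-\kappa(\tilde w)\}^2}{1-1/n}\le1+C\{(x^{\rm T}v^*)^2+\delta^2+1/n\}.$$
For $|w|>s$, the integral is at most $2n^2$. Indeed $|w|\le\sqrt n$, so $f_w$ is supported in $[-n,n]$.

The likelihood ratio of $\mathcal Z_0$ with respect to this reference therefore has second moment at most $Ce^{Cn\sigma_*^2}$. The constants here do not depend on $c_0$. By the Cauchy–Schwarz inequality, any guess of $v^*$ from $\mathcal Z_0$ is correct with probability at most $Ce^{Cn\sigma_*^2}|\mathcal V^*|^{-1/2}$.

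In case (I), apply this to each block, conditionally on the other blocks. For small $c_0$,
$${\rm P}({\rm bad})\le Cd\,p^{Cc_0^2}\sqrt{n/p}\le Cn^{3/2}p^{-11/24}\le Cn^{-4}.$$
In case (II), take $v^\circ=0$ to get ${\rm P}({\rm bad})\le Ce^{Cc_0^2d-d/16}\le Ce^{-d/32}$. In both cases,
$$(n+1)^{2J}\sqrt{{\rm P}({\rm bad})}\le C. \tag{A.9}$$

*Step 5: The perturbations are nearly orthogonal.* Fix a pair $(v,v')$ that is not bad, and write $w'=x^{\rm T}v'$. We claim that
$$\varrho(v,v'):={\rm E}_x\int\pi(u)g(u,w)g(u,w')\,du\quad\text{satisfies}\quad|\varrho(v,v')|\le Cn^{-2}. \tag{A.10}$$

In case (I), $w$ and $w'$ are independent, and ${\rm E}_x[g(u,w)I(|w|\le s)]=0$ for every $u$. Hence $|\varrho|\le4n^{-8}$.

In case (II), we have $|\Phi(w)|\le1+\sqrt d$ and $\int\gamma^2\le2s$. Using the formula for $g$ also when $|w|>s$ or $|w'|>s$ therefore costs $O(dn^{-4})$. By Plancherel's identity, with the unitary Fourier transform,
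$$\varrho=\frac1{16s}\int|\widehat\gamma(\zeta)|^2\,{\rm E}_x\big[\Phi(w)\Phi(w')e^{{\rm i}\zeta(w-w')}\big]\,d\zeta+O(n^{-3}).$$
The product $\Phi(w)\Phi(w')$ is a quadratic polynomial in $x$ whose absolute coefficients sum to at most $4d$. The vectors $v$ and $v'$ differ in at least $d/4$ coordinates, and each monomial involves at most two of them. The expectation is thus at most $4d\,|\cos2\alpha\zeta|^{d/8}$ in modulus.

Let $\iota$ be the indicator of $(-h/2,h/2)$. The binomial theorem gives
$$|\widehat\gamma(\zeta)|\le(2R+1)\sin^{2R}(2\alpha T\zeta)\,|\widehat\iota(\zeta)|,\qquad\int|\widehat\iota|^2=h .$$
Use $|\sin Tz|\le T|\sin z|$ and substitute $z=\sin^2(2\alpha\zeta)$. The main term of $\varrho$ is then at most
$$d(2R+1)^2\sup_{z\ge0}(T^2z)^{2R}e^{-dz/16}=d(2R+1)^2\Big(\frac{32RT^2}{ed}\Big)^{2R}\le d(2R+1)^2n^{-4}.$$
This proves (A.10).

*Step 6: The messages cannot identify $l$.* Fix a machine and the seed, and condition on $\mathcal Z$. Under ${\rm P}_{v,0}$, the matrix $X$ of second-group covariates is uniform. Under ${\rm P}_{v,l}$, it has density $\prod_i(1+tg_iX_{il})$. Here $g_i=g(y_i,x_i^{\rm T}v)$ for observations from the component $\pi$, and $g_i=0$ for the others. We apply Lemma 6, with $g$ random through the posterior of $v$.

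Given $(\mathcal Z_0,v,v')$, the remaining observations in $\mathcal Z$ are independent. Each has uniform covariates and an independent response with density $\pi$. By (A.10),
$${\rm E}\{{\rm E}(g_I\mid\mathcal Z)\}^2={\rm E}[g_I(v)g_I(v')]\le{\rm E}|\varrho(v,v')|^{|I|}\le(C/n)^{2|I|}+{\rm P}({\rm bad}).$$
Summing the square roots and using (A.9) gives ${\rm E}\Lambda\le(1+C/n)^n+C\le C$.

We also have $\eta\le2t^2$. In case (I), this follows from $t\le1/n$. In case (II), we have $J\ge\log_2n$ and, for small $c_1$, $nt^2\le J/(2e)$. Hence $\eta\le nt^2\sum_{j\ge J}2^{-j}\le2t^2$.

Lemma 6 now bounds the squared Hellinger distance between the laws of one message under ${\rm P}_{v,l}$ and ${\rm P}_{v,0}$. Its average over $v$ and $l$ is at most $Ct^2B/p$. Given the seed, the $m$ messages are independent under each of these laws.

In case (II), $\mathcal H^2$ is subadditive over independent messages. For some $v$, the squared distance between the laws of the whole transcript, including the seed, therefore averages at most $Cmt^2B/p\le Cc_1$ over $l$. Two distinct indices $l,l'$ then have squared distance at most $2Cc_1$ from the reference. For small $c_1$, their transcript laws are within $1/3$ of each other in total variation. Their supports differ, so one of the two error probabilities is at least $1/3$.

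In case (I), the likelihood ratio of one message is at most $(1+t)^n\le e$. Its Kullback–Leibler divergence is therefore at most $(1+\sqrt e)^2\mathcal H^2$. For some $v$, the divergence of the transcript from the reference thus averages at most $Cc_1\log p$ over $l$. Fano's inequality [34] bounds the average error probability below by
$$1-\frac{Cc_1\log p+\log2}{\log p_2}\ge\frac13 .\qquad∎$$

**Proof of Corollary 1:** Here $\Sigma=I$ is known, so $\vartheta=|\theta|$. Let $k$ be the largest even integer not exceeding $\min\{n,B/(2p)\}$. Then $\ell s_N^2\asymp b_*^2$. Condition (C3) holds because $q\ell=o(n)$, $q(q+\ell)=o(m)$ and $qs_N\le Cq/\sqrt m\to0$. Take $a=\max(3,8/\mu)$ and $\lambda=b/(3a)$.

Send the $k$ covariate vectors exactly. Round the uploaded responses and the entries of $G_j$ to multiples of $1/(Np)$. Since ${\rm E}y^2\le Cn^2$, all responses are at most $N^2$ in absolute value with probability tending to one. On that event the entries of $G_j$ are at most $C(N^2+n\sqrt p)$ in absolute value. A machine sends a default message if these bounds fail. The message length is at most $kp+C(k+p)\log(Np)$, which is at most $B$ when the constant in the hypothesis on $B$ is large enough.

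Rounding preserves curvature. It changes $\nabla\widetilde Q$ by at most $3/N=o(s_N)$ in Euclidean norm, uniformly in $\beta$. Lemma 5 therefore applies to the restricted minimizer of the rounded surrogate, and the proofs of Theorems 1 and 2 carry over. They apply along every sequence of laws in the class, which gives uniformity.

For the converse, if $\theta^2pq\log p\ge B$, apply Theorem 4(I). The minimum there equals its first term.

Otherwise $b_*^2\le2\log p/N$. Take $\beta_0=b\,\mathbf e_l$ for $l=1,\dots,p$, with independent unit-variance Gaussian errors shifted to have $\tau$-expectile zero. These laws belong to the class. For each, the divergence of the full sample from the law with $\beta_0=0$ is $Nb^2/2$. Fano's inequality gives the claim. ∎
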